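\documentclass[draftcls, onecolumn, journal, 12pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Performance Limit of Punctured and Overlapped Arithmetic Codes for Ergodic Sources under Separation and Non-Resonance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arithmetic Coding (AC) can be turned into Slepian-Wolf coding by overlapping the source intervals, which gives Distributed AC (DAC), or by puncturing the bitstream. This paper finds the performance limit of both methods for finite-alphabet stationary ergodic sources with side information, allowing intervals of unequal lengths. Let $h$ be the conditional entropy rate, $R$ the rate of the AC, and $C$ the fraction of bits kept or, more generally, the capacity of a binary channel with additive ergodic noise. Under two conditions, the equivocation per symbol is proved to tend to $\max\{h-RC,0\}$, the least value possible at this rate. Hence, when $RC>h$, appending $o(n)$ error-free check bits to a block of $n$ symbols makes the error probability of optimal decoding vanish. The first condition, separation, holds whenever the intervals are disjoint, and also for the binary DAC with rational bias and rational overlap coefficient. The second, non-resonance, is needed only if bits are punctured or corrupted. It holds for a memoryless source once some occurring symbol has an interval length with irrational binary logarithm, and for every source if an exact encoder starts from a randomly scaled interval. Neither condition can simply be omitted. In particular, for a memoryless pair with positive joint probabilities and $h<RC<R$, a randomly punctured classic AC with rational interval lengths has vanishing equivocation if and only if these lengths are not all powers of $1/2$.
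\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} Slepian-Wolf Coding (SWC) with decoder Side Information (SI), source $X$ is compressed by an encoder that does not see the correlated sequence $Y$ held by the decoder. The least possible rate is the conditional entropy rate $h$ of $X$ given $Y$ \cite{SW,Cover}. Most practical schemes are built from channel codes.

Arithmetic Coding (AC) \cite{Rissanen} offers another route. Leaving part of the unit interval unused adds redundancy \cite{Boyd} and leads to Error Correcting AC (ECAC). For the SWC, the rate must be lowered instead, and two ways are in use. Distributed AC (DAC) lets the intervals overlap \cite{GMO,Artigas}. Punctured AC runs an ordinary encoder and discards some of its bits \cite{Malinowski}. Overlapped and unused intervals can also be combined \cite{DJSC}. All these schemes keep the main attraction of the AC, its easy handling of biased, non-binary, and context-dependent sources.

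Fang \cite{Fang10} asked whether the DAC can reach $h$ and, if not, what its limit is. He approached the question through the distribution of the codeword of an equiprobable binary source, and left open how to formulate the problem for non-equiprobable or $M$-ary sources and for the ECAC. Later work, surveyed in \cite{Fang25}, develops coset cardinality and Hamming distance spectra. We know of no published determination of the limit for general sources, or for punctured AC.

This paper determines the limit for all these variants by one theorem. Source and SI may be any finite-alphabet stationary ergodic pair. The bitstream has rate $R$ and is punctured, or corrupted by additive ergodic noise, so that capacity $C$ remains. We prove that the equivocation per symbol tends to $\max\{h-RC,0\}$ if the code is \emph{separated} and, unless the channel is noiseless, the encoder is \emph{non-resonant}. Both conditions are defined in Section \ref{sec:form} and verified there for the standard schemes. Two consequences stand out. Firstly, the binary DAC with rational parameters reaches $h$, in the sense of equivocation, for every ergodic pair. Secondly, for a memoryless source no overlap is needed: it is enough to delete bits from the output of the classic AC, provided that some occurring symbol has an interval length with irrational binary logarithm.

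The closest earlier results belong to fractal geometry. Hochman \cite{Hochman} found the dimension of self-similar measures under exponential separation. His theorem was extended to random homogeneous systems in \cite{SSS}, which is close to our noiseless case with equal interval lengths and a memoryless pair. It was extended to ergodic measures in \cite{JR}, which is essentially our noiseless case without SI. For memoryless weights and no SI, the separation hypothesis has recently been removed \cite{OpenAI,KK}. Puncturing leads to a different problem, since the decoder must intersect a set described by source intervals with a set described by binary digits. This is the setting of Furstenberg's intersection conjecture \cite{Furstenberg}, proved for sets invariant under two multiplicatively independent bases by Shmerkin \cite{Shmerkin} and Wu \cite{Wu}; see also \cite{Austin}. Here both sets are random, and the source intervals may be unequal, overlapped, and rounded.

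Our proof borrows Furstenberg's idea of magnifying an intersection until it becomes stationary. It also uses local entropy averages \cite{HS}, the relation between dimension and fibre entropy \cite{FH}, and the outline of Hochman's argument. Hochman's inverse theorem concerns independent summands, whereas ours are dependent, so we replace it by a direct coupling. The proof of the main theorem does not invoke any of the dimension theorems above.

Section \ref{sec:ac} describes the codec. Section \ref{sec:form} states the theorem and applies it to the standard schemes. Section \ref{sec:limit} builds a stationary codeword distribution for general sources, and Section \ref{sec:dim} computes its dimension. Section \ref{sec:proof} completes the proofs, and Section \ref{sec:end} lists open issues.

\section{General Arithmetic Coding}\label{sec:ac}
Logarithms are to base 2, and $x^k$ means $x_0\cdots x_{k-1}$. The pair $(X_i,Y_i)_{i\in\mathbb{Z}}$ is stationary and ergodic with finite alphabets, and $h=\lim H(X^n|Y^n)/n$.

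\subsection{Encoding}
A \emph{code} assigns to each source symbol $a$ an interval $[b_a,b_a+q_a)\subset[0,1)$, where $0<q_a<1$. A word $u$ is mapped onto the interval with left end $l(u)$ and length $w(u)$, where
\begin{equation}
w(u)=\prod_i q_{u_i},\qquad l(u)=\sum_i w(u^i)\,b_{u_i}.
\end{equation}
The rate is $R=\E[-\log q_{X_0}]$. In the classic AC the intervals partition $[0,1)$, and in the ECAC they are disjoint and leave gaps. The binary DAC with bias $p\in(0,1)$ and overlap coefficient $\gamma\in(0,1]$ uses $[0,(1-p)^\gamma)$ and $[1-p^\gamma,1)$.

Models with a context of $k$ symbols are included by taking $(X_{i-k},\ldots,X_i)$ as the $i$-th symbol. This leaves $h$ unchanged and alters the entropy of a block by $O(1)$.

For block length $n$, an \emph{encoder} computes nested intervals $[l_i,l_i+w_i)$, $0\le i\le n$, where $(l_i,w_i)$ is a function of $w_0$ and $X^i$. It starts from $l_0=0$ and normally from $w_0=1$. We also allow a \emph{random start}, in which $-\log w_0$ is uniform on $[0,1)$, independent of source and channel, and known to the decoder. Put
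\begin{equation}\label{eq:err}
\epsilon_n=\frac1n\sum_{i<n}\E\left[\Big|\frac{l_{i+1}-l_i}{w_i}-b_{X_i}\Big|+\Big|\frac{w_{i+1}}{w_i}-q_{X_i}\Big|\right].
\end{equation}
The encoder is \emph{exact} if $\epsilon_n=0$. We assume only that $\epsilon_n\to0$, and that all $q_a$ and all ratios $w_{i+1}/w_i$ lie in $[\beta,1-\beta]$ for a fixed $\beta>0$. This covers integer arithmetic of growing precision, and adaptive models that converge while staying within these bounds.

The codeword has $m=\lceil-\log w_n\rceil$ bits $B_0,\ldots,B_{m-1}$, given by
\begin{equation}
C_X=2^{-m}\lceil 2^m l_n\rceil=\sum_{j<m}B_j2^{-j-1}\in[l_n,l_n+w_n).
\end{equation}
The length $m$ lies between two fixed positive multiples of $n$, and $\E m=nR+o(n)$.

\subsection{Decoding}
The channel is a finite-alphabet stationary ergodic process $(N_j,G_j)_{j\in\mathbb{Z}}$, independent of $(X,Y)$, with noise $N_j\in\{0,1\}$ and state $G_j$. The decoder receives $W_j=(B_j\oplus N_j,G_j)$ for $0\le j<m$. The capacity is
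\begin{equation}
C=1-\lim_{k\to\infty} H(N^k|G^k)/k.
\end{equation}
The channel is \emph{noiseless} if $N_j\equiv0$. For \emph{puncturing}, $G_j$ tells whether bit $j$ is kept, and $N_j$ is $0$ at kept positions and an independent fair bit elsewhere. Then $C$ is the fraction of bits kept. Binary symmetric and Gilbert-Elliott channels are further examples.

The decoder knows $\Theta_n=(w_0,Y^n,W^m)$, and hence $m$. Its \emph{equivocation} is
\begin{equation}
e_n=H(X^n|\Theta_n)/n.
\end{equation}

\subsection{Discussion}
By subadditivity, $H(X^n|Y^n)\ge nh$ and $H(N^k|G^k)\ge k(1-C)$. So, given $m=k$, the channel output carries at most $kC$ bits about the source. Since $H(m)=O(\log n)$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty} e_n\ge\max\{h-RC,0\}.
\end{equation}
This bound makes no use of the structure of the code. The question is whether an arithmetic code meets it.

\section{Problem Formulation and Results}\label{sec:form}
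The \emph{type} of a word consists of its first symbol and the number of occurrences of each symbol. Let $\Delta_k$ be the least value of $|l(u)-l(u')|$ over distinct words $u,u'$ that have positive probability, the same type, and length at most $k$. The code is \emph{separated} if, for some constant $c$,
\begin{equation}
\Delta_k\ge2^{-ck}\quad\text{for infinitely many }k.
\end{equation}
Let $\nu_n$ be the average over $0\le i<n$ of the law of $\log w_i$ modulo 1. The encoder is \emph{non-resonant} if $\nu_n$ converges weakly to the uniform law on the circle. Neither condition involves the SI or the channel.

\begin{theorem}\label{th:main}
Let the code be separated. Suppose that the channel is noiseless or that the encoder is non-resonant. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}e_n=\max\{h-RC,0\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:err}
Assume the hypotheses of Theorem \ref{th:main}, and let $RC>h$.

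(a) There are $o(n)$ check bits, computed from $X^n$, such that the block error probability of Maximum A Posteriori (MAP) decoding tends to 0 if they reach the decoder intact.

(b) Suppose that $Y$ is obtained from $X$ through a memoryless channel whose transition matrix has distinct rows. Then, without check bits, the expected fraction of symbols in error under symbol-wise MAP decoding tends to 0.
\end{corollary}

The proofs are in Sections \ref{sec:limit}--\ref{sec:proof}. We first show when the hypotheses hold.

\subsection{Separated Codes}
\begin{proposition}\label{pr:sep}
The code is separated in each of the following cases.
\begin{enumerate}
\item Any two distinct symbols that can follow the same symbol have disjoint intervals.
\item All $q_a$ and $b_a$ are algebraic, and $\Delta_k>0$ for all $k$.
\item It is the binary DAC with rational $p$ and $\gamma$.
\item It is the binary DAC with any $p$, and $\gamma$ lies outside a set of Hausdorff dimension zero that depends only on $p$.
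\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) The two words have disjoint intervals, each of length at least $\beta^k$.

2) The difference $l(u)-l(u')$ is a sum of at most $2k$ signed monomials of degree at most $k$ in fixed algebraic numbers. Multiply it by the $k$-th power of a common denominator. The result is a nonzero algebraic integer in a fixed number field, and its conjugates are at most $2^{O(k)}$ in modulus. Its norm has modulus at least 1, so $\Delta_k\ge2^{-O(k)}$.

3) A prime dividing the denominator of $p$ gives a non-archimedean absolute value on $\mathbb{Q}(q_0,q_1)$ with $\|q_0\|=\|q_1\|=\lambda>1$. Then $\|b_1\|=\|1-q_1\|=\lambda$. So a symbol 1 at position $i$ contributes a term of size $\lambda^{i+1}$ to $l(u)$, and a symbol 0 contributes nothing. Let $i$ be the last position at which $u$ and $u'$ differ. Since the types agree, the later terms cancel. Exactly one word has a term at $i$, and the earlier terms are smaller. Hence $l(u)\ne l(u')$, and 2) applies.

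4) We use the following result \cite[Theorems 1.7 and 1.8]{Hochman}. Let $q_a,b_a$ be real analytic in a parameter on a compact interval, and let no two distinct infinite words have identically equal values of $l$. Then, for each parameter outside a set of Hausdorff dimension zero, there is $c$ such that, for infinitely many $k$, distinct words of length $k$ have values of $l$ at least $2^{-ck}$ apart. Here $l$ is analytic in $\gamma\in(0,\infty)$ and is injective on infinite words for $\gamma>1$, so the hypothesis holds. Shorter words can be padded with zeros.
\end{IEEEproof}

\subsection{Non-Resonant Encoders}
\begin{proposition}\label{pr:res}
The encoder is non-resonant in each of the following cases.
\begin{enumerate}
\item $X_i=f(\sigma_i)$ for a stationary irreducible finite Markov chain $(\sigma_i)$, and the sum of $\log q_{f(\sigma)}$ around some cycle of the chain is irrational. For a memoryless source, this means that $\log q_a$ is irrational for some symbol of positive probability.
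\item The encoder is exact and has a random start. The source is arbitrary.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In case 2), each $\log w_i$ is uniform modulo 1.

In case 1), let $\chi$ be a nontrivial character of $\mathbb{R}/\mathbb{Z}$ and $\Pi$ the transition matrix. The matrix with entries $\Pi(\sigma,\sigma')\chi(\log q_{f(\sigma')})$ has bounded powers. By irreducibility, a nonzero vector fixed by it would have constant modulus. Equality in the triangle inequality would then force $\chi=1$ on every cycle sum, which is false. So the Ces\`aro means of its powers tend to 0. Expanding the second moment gives
\[
\zeta_k:=\E\Big|\frac1k\sum_{i<k}\chi(\log w(X^i))\Big|\longrightarrow0.
\]
Cut the block into windows of $k$ symbols. Stationarity and $\epsilon_n\to0$ give $\limsup_n|\int\chi\,d\nu_n|\le\zeta_k$. Weyl's criterion completes the proof.
\end{IEEEproof}

\subsection{Distributed AC}
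By Proposition \ref{pr:sep}, the binary DAC with rational $p$ and $\gamma$ satisfies $e_n\to\max\{h-R,0\}$ over the noiseless channel, for every stationary ergodic pair with binary $X$. For an arbitrary $p$, the same holds for all $\gamma$ outside a set of dimension zero. When $p$ is the true bias, $R=\gamma H(X_0)$. So, among these $\gamma$, the equivocation vanishes exactly when $\gamma\ge h/H(X_0)$, which is the whole range for which the DAC was designed.

\subsection{Punctured AC and Error Correcting AC}
Disjoint intervals are always separated. Hence \eqref{eq:main} holds for the classic AC and the ECAC, with or without contexts, in both cases of Proposition \ref{pr:res}. For punctured AC, $RC$ is the rate actually sent, so the threshold is the Slepian-Wolf limit. For the ECAC without SI, the threshold is $R=h/C$, where $h$ is now the entropy rate of $X$.

A fixed periodic puncturing pattern is also covered. A random phase makes it stationary and ergodic. Each of the finitely many phases satisfies \eqref{eq:lower}, and their average satisfies \eqref{eq:main}, so each satisfies \eqref{eq:main}.

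\subsection{Codes That Miss the Limit}
\begin{proposition}\label{pr:fail}
Let $(X_i,Y_i)$ be memoryless with all joint probabilities positive, and let the encoder be exact with $w_0=1$. Then $\liminf e_n>0$, even if $RC>h$, in each of the following cases.
\begin{enumerate}
\item Two distinct words of the same length have the same interval.
\item The code is a classic AC, all $q_a$ are powers of $1/2$, and the bits are erased independently, or flipped independently, with $C<1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Cut $X^n$ into segments of a fixed length. Then $ne_n$ is at least the sum of the entropies of the segments, each conditioned on $\Theta_n$ and on all other source symbols. Fix those other symbols. Given the SI, each value of the segment has probability bounded below. So it suffices to find two values whose codewords have equal lengths and differ in $O(1)$ bits. Their channel output laws then share a mass bounded below, and so the conditional entropy is bounded below. In case 1), take the two given words.

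In case 2), use segments of three symbols. The interval before the segment has some length $2^{-j}$, so its interior contains at most one multiple of $2^{-j}$. Of two distinct symbols $a,a'$, at least one, say $a$, therefore leads to a sub-interval of a single dyadic cell of length $2^{-j}$. Compare the values $aaa'$ and $aa'a$. The final intervals have equal lengths. Their left ends differ by a multiple of $2^{-j-k_0}$, where $k_0$ depends only on the code. Except for the last $O(1)$ segments, $m\ge j+k_0$, so the codewords differ by this same amount. As both lie in the cell, they differ in at most $k_0$ bits.
\end{IEEEproof}

A positive rational number has a rational binary logarithm only if it is an integer power of 2. So Theorem \ref{th:main} and Propositions \ref{pr:sep}--\ref{pr:fail} give the equivalence stated at the end of the abstract.

\section{Stationary Codeword Distribution}\label{sec:limit}
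We now prove the upper bound in Theorem \ref{th:main}. Pass to a subsequence of $n$ along which $e_n$ tends to its upper limit $e$ and $\nu_n$ tends weakly to some $\nu$. Fix $\theta\in(1,2)$ with $\nu(\{\log\theta\})=0$.

For real $z$, write $[z]_p=\lfloor2^pz\rfloor$. From now on $p$ denotes such a binary precision. Shifting a variable by a known amount, or perturbing it by $O(2^{-p})$, changes the entropy of $[\,\cdot\,]_p$ by $O(1)$. We use this fact freely.

\subsection{Parsing by Output Bits}
We measure time in output bits. For $0\le j<m$, let $i(j)$ be the least $i$ with $w_i\le\theta2^{-j}$, and let $i(m)=n$. Define
\begin{equation}
A_j=X_{i(j)}\cdots X_{i(j+1)-1},\qquad t_j=2^jw_{i(j)},\qquad
c_j=2^j\Big(\sum_{k<j}B_k2^{-k-1}-l_{i(j)}\Big).
\end{equation}
The word $A_j$ may be empty. We have $\beta\le t_j\le2$, and $|c_j|\le2$ because $C_X$ lies in every interval. There is a constant $\kappa$ such that $|A_j|\le\kappa$ and each $i$ equals $i(j)$ for at most $\kappa$ values of $j$. For $j\notin[0,m)$, let $A_j$ be empty, $B_j=0$, and $t_j=1$.

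Put $\xi_j=(A_j,B_j)$. A decoder that knows $w_0$ and $\xi^j$ knows $t_j$ and $c_j$. For an exact encoder and $0\le j<m-1$,
\begin{equation}\label{eq:rec}
t_{j+1}=2t_jw(A_j),\qquad c_j=t_jl(A_j)-B_j/2+c_{j+1}/2.
\end{equation}
In general, by \eqref{eq:err}, these identities hold up to absolute errors whose expected sum over $j$ is $o(n)$.

\subsection{Passing to the Limit}
The data seen from bit position $j$ are
\[
\omega_j=\Big((X_{i(j)+i},Y_{i(j)+i})_{i\in\mathbb{Z}},\ (A_{j+k},B_{j+k},t_{j+k},N_{j+k},G_{j+k})_{k\in\mathbb{Z}}\Big).
\]
They lie in a compact product space $\Omega$, whose coordinates we denote by the same letters. Let $T$ shift the first sequence by $|A_0|$ and the second by 1. It is a homeomorphism of $\Omega$, and $\omega_{j+1}=T\omega_j$.

Choose a random position $J$ by giving each pair of an outcome and an index $j\in[0,m)$ the weight of that outcome divided by $\E m$. Let $Q_n$ be the law of $\omega_J$. Along a further subsequence, $Q_n$ tends weakly to a measure $Q$. It is $T$-invariant, because $Q_n$ and its image under $T$ differ by $O(1/n)$ in total variation.

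\begin{lemma}\label{le:Q}
(a) Under $Q$, the laws of $(X,Y)$, of $(N,G)$, and of $\log t_0$ modulo 1 are absolutely continuous with respect to the source law, the channel law, and $\nu$, respectively.

(b) $Q$-almost surely, $A_0$ is the shortest prefix $v$ of $X_0X_1\cdots$ with $2t_0w(v)\le\theta$, and $t_1=2t_0w(A_0)$.
\end{lemma}
\begin{IEEEproof}
Each source position is used by at most $\kappa$ indices $j$, and $m$ is of order $n$. By stationarity, the laws of $(X,Y)$ and $(N,G)$ under $Q_n$ are at most a constant times the source and channel laws. These bounds pass to the limit.

For fixed $k\ge0$, the value of $\log(t_0w(X^k))$ at $\omega_J$ differs modulo 1 from $\log w_{i(J)+k}$ by $o(1)$ in probability. Up to a mass $o(1)$, the law of the latter is at most a constant times $\nu_n$. So the $Q$-law of $\log(t_0w(X^k))$ modulo 1 is at most a constant times $\nu$. The case $k=0$ completes (a).

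By \eqref{eq:err}, the following closed relations pass to the limit: $A_0$ is a prefix of $X_0X_1\cdots$, $t_1=2t_0w(A_0)\le\theta$, and $2t_0w(v)\ge\theta$ for each proper prefix $v$ of $A_0$. By the previous paragraph and the choice of $\theta$, equality with $\theta$ has probability zero. This proves (b).
\end{IEEEproof}

\subsection{Conditional Codeword Distribution}
In this subsection the measure is any invariant one that satisfies Lemma \ref{le:Q}(b). Let $u_L$ be the concatenation $A_0\cdots A_{L-1}$, and $\tau_L$ its type. Then $\xi^L$ is a function of $(t_0,u_L,B^L)$, and $\tau_L$ takes $L^{O(1)}$ values. Also $t_L=2^Lt_0w(u_L)$, so $-\log w(u_L)=L+O(1)$. Define
\begin{equation}\label{eq:S}
S_L=\sum_{j<L}2^{-j}\big(t_jl(A_j)-B_j/2\big),\qquad S=\lim_{L\to\infty}S_L,
\end{equation}
where the sum starts at $j=0$. These functions are continuous on $\Omega$ and bounded by 4. Almost surely,
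\begin{equation}\label{eq:self}
S_L=t_0\,l(u_L)-\sum_{j<L}B_j2^{-j-1},\qquad S=S_L+2^{-L}\,S\circ T^L.
\end{equation}

Let $\cE$ be the $\sigma$-field generated by $t_0$, all $Y_i$, and all $W_j=(B_j\oplus N_j,G_j)$. For $j\ge0$, let $\cF_j=\cE\vee\sigma(\xi_k:-\infty<k<j)$. We call the law of $S$ given $\cF_0$ the \emph{conditional codeword distribution}. Over the noiseless channel, $S$ is a known affine image of $l(X_0X_1\cdots)$, the variable studied in \cite{Fang10}. The second identity in \eqref{eq:self} plays the role of the functional equation used there.

Given $\tau_j$, each of $\cE$ and $T^{-j}\cE$ determines the other. Hence $\cF_j=T^{-j}\cF_0$ modulo null sets. Put $\bar h=H(\xi_0|\cF_0)$. The entropy $H(\xi_j|\cE,\xi^j)$ equals $H(\xi_0|\cE,\xi_{-j},\ldots,\xi_{-1})$, which decreases to $\bar h$. By the chain rule,
\begin{equation}\label{eq:rate}
H(\xi^L|\cF_0)=L\bar h,\qquad H(\xi^L|\cE)=L\bar h+o(L).
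\end{equation}

\subsection{A Bound on the Equivocation}
Let $Q=\int P\,d\pi(P)$ be the ergodic decomposition. Almost every $P$ satisfies Lemma \ref{le:Q}(b).

\begin{lemma}\label{le:local}
We have
\[
e\le R\,\limsup_{L\to\infty}\frac1L\int H_P\big(\xi^L\,\big|\,\cF_0,[S_L]_L\big)\,d\pi(P).
\]
\end{lemma}
\begin{IEEEproof}
The sequence $(\xi_j)$ determines $X^n$. Apply the chain rule in blocks of length $L$, and average over the $L$ possible offsets. The event $\{j<m\}$ is determined by $\Theta_n$, and off this event the block starting at $j$ is constant. So
\begin{equation}\label{eq:chain}
ne_n\le O(L)+\frac{\E m}{L}\,H\big(\xi_J\cdots\xi_{J+L-1}\,\big|\,J,\Theta_n,\xi^J\big).
\end{equation}

Take finite partitions $\cE_r$ increasing to $\cE$ as follows. The partition $\cE_r$ records $Y_i$ and $W_i$ for $|i|\le r$, and locates $t_0$ in a partition into intervals whose ends are $Q$-null. Choose $z$ with $Q(2^L(S_L+z)\in\mathbb{Z})=0$.

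The conditioning in \eqref{eq:chain} determines $t_J$ and $c_J$. Unless $J$ is near an end of the block, which has probability $o(1)$, it determines the cell of $\cE_r$ containing $\omega_J$. By \eqref{eq:rec}, $|c_J-S_L(\omega_J)|\le3\cdot2^{-L}$ with probability $1-o(1)$, which leaves $O(1)$ choices for $[S_L(\omega_J)+z]_L$. By Fano's inequality, the entropy in \eqref{eq:chain} is at most
\[
H_{Q_n}\big(\xi^L\,\big|\,\cE_r,[S_L+z]_L\big)+O(1)+o(1),
\]
where $O(1)$ is an absolute constant. These partitions are finite and have $Q$-null boundaries. Letting $n\to\infty$ and then $r\to\infty$ gives
\[
e\le \frac RL\Big(H_Q\big(\xi^L\,\big|\,\cE,[S_L]_L\big)+O(1)\Big).
\]
Since $S_L$ is determined by $\cE$ and $\xi^L$, replacing $\cE$ by $\cF_0$ lowers this entropy by at most $I_Q(\xi^L;\cF_0|\cE)$. This is $o(L)$ by \eqref{eq:rate}.

Finally, modulo null sets, the fields $\cF_j$ generate all coordinates. For a bounded invariant function $f$, the norm $\|f-\E[f|\cF_j]\|_1$ does not depend on $j$ and tends to 0, so it is 0. Thus $\cF_0$ determines the ergodic component. An entropy conditioned on $\cF_0$ is therefore the average of its values over the components.
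\end{IEEEproof}

\subsection{Properties of Ergodic Components}
\begin{lemma}\label{le:comp}
Assume the hypotheses of Theorem \ref{th:main}. There are an integer $K\ge2$ and an infinite set $\cL$ of positive integers such that, for almost every $P$,

(a) $\bar h\le h/R+1-C$;

(b) $H_P(\xi^L|\cF_0,[S_L]_{KL})=o(L)$ as $L\to\infty$ in $\cL$.
\end{lemma}
\begin{IEEEproof}
(a) Let $\Pr$ denote probabilities under the original source and channel laws. The ergodic theorem and the Shannon-McMillan-Breiman theorem give, almost surely,
\[
-\tfrac1k\log w(X^k)\to R,\qquad-\tfrac1k\log\Pr(X^k|Y^k)\to h,\qquad-\tfrac1k\log\Pr(N^k|G^k)\to1-C.
\]
By Lemma \ref{le:Q}(a), these limits hold $Q$-almost surely, and so $P$-almost surely for almost every $P$. In particular, $|u_L|/L\to1/R$.

Fix $\varepsilon>0$. With $P$-probability tending to 1, $u_L$ is one of the words $u$ with $|u|\le\kappa L$ and $\Pr(u|Y^{|u|})\ge2^{-L(h/R+\varepsilon)}$. This list is determined by $\cE$ and has at most $(\kappa L+1)2^{L(h/R+\varepsilon)}$ members. Likewise, $N^L$ lies in a list of at most $2^{L(1-C+\varepsilon)}$ members. Together with $\cE$, the pair $(u_L,N^L)$ determines $\xi^L$. Fano's inequality and \eqref{eq:rate} give (a).

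(b) Since $\Delta_k$ is non-increasing, separation gives $c'$ and an infinite set $\cL$ with $\Delta_{\kappa L}\ge2^{-c'L}$ for $L\in\cL$. By Lemma \ref{le:Q}(a), $u_L$ is almost surely a word of positive source probability. Fix $\cE$ and $\tau_L$. By \eqref{eq:self}, two candidates for $(u_L,B^L)$ give values of $S_L$ that differ by
\begin{equation}\label{eq:diff}
t_0\big(l(u)-l(u')\big)-2^{-L}z,\qquad z\in\mathbb{Z},\quad|z|<2^L.
\end{equation}
If the candidates are distinct and $u=u'$, this has modulus at least $2^{-L}$. So suppose $u\ne u'$.

Over the noiseless channel, $\cE$ determines $B^L$. Then $z=0$, and \eqref{eq:diff} has modulus at least $\beta2^{-c'L}$, which exceeds $2^{-KL}$ for a large $K$.

For a non-resonant encoder, call $t_0$ \emph{$L$-bad} if \eqref{eq:diff} has modulus at most $2^{-KL}$ for some $z$ and some pair $u\ne u'$ counted in $\Delta_{\kappa L}$. There are $2^{O(L)}$ triples $(u,u',z)$, and each excludes an interval of length at most $2^{1+(c'-K)L}$. For a large $K$, the $L$-bad set therefore has Lebesgue measure at most $2^{-L}$. Since $\nu$ is uniform, $t_0$ has an absolutely continuous law under $Q$. By the Borel-Cantelli lemma, $t_0$ is $Q$-almost surely $L$-bad for only finitely many $L\in\cL$. So $P(t_0\text{ is $L$-bad})\to0$ for almost every $P$.

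In both cases, $\cE$, $\tau_L$, and $[S_L]_{KL}$ determine $\xi^L$ with probability tending to 1. As $H(\tau_L)=O(\log L)$, (b) follows.
\end{IEEEproof}

\section{Dimension of the Codeword Distribution}\label{sec:dim}
Fix an ergodic $P$ that satisfies Lemma \ref{le:Q}(b) and Lemma \ref{le:comp}(b). All entropies and expectations in this section refer to $P$. We write $H^{\cG}$ and $I^{\cG}$ for entropy and mutual information under the conditional law given a $\sigma$-field $\cG$. They are $\cG$-measurable random variables, and their means are the usual conditional quantities.

\subsection{Entropy in a Window of Scales}
Put $F_k=H^{\cF_0}([S]_k)$. Given $\cF_p$, the term $S_p$ is known. So \eqref{eq:self} gives
\[
H^{\cF_p}([S]_{p+k})=F_k\circ T^p+O(1),\qquad H^{\cF_p}([S]_p)=O(1).
\]
Conditional entropy is concave in the joint law. Hence, for every $\cG\subset\cF_p$,
\begin{equation}\label{eq:window}
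H^{\cG}\big([S]_{p+k}\,\big|\,[S]_p\big)\ge\E[F_k\circ T^p\,|\,\cG]-O(1).
\end{equation}

\begin{lemma}\label{le:alpha}
The limit $\alpha=\lim\E F_k/k$ exists and is at most 1. Moreover,
\[
\rho_k:=\E\max\{\alpha-F_k/k,0\}\longrightarrow0.
\]
\end{lemma}
\begin{IEEEproof}
Apply the chain rule in windows of $s$ scales, average over the $s$ offsets, and use \eqref{eq:window}. This gives
\[
\frac{F_k}{k}\ge\frac1{ks}\sum_{p=0}^{k-s}\Big(\E[F_s\circ T^p\,|\,\cF_0]-O(1)\Big).
\]
By the mean ergodic theorem, the right side tends in $L^1$ to $(\E F_s-O(1))/s$ as $k\to\infty$. Now let $s\to\infty$ along a sequence that attains $\limsup\E F_s/s$. This proves that $\alpha$ exists and that $\rho_k\to0$. Since $[S]_k$ takes $O(2^k)$ values, $\alpha\le1$.
\end{IEEEproof}

The variable $[S_L]_L$ is determined by $\cF_0$ and $\xi^L$, and $|S-S_L|\le4\cdot2^{-L}$. Therefore
\begin{equation}\label{eq:gap}
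H\big(\xi^L\,\big|\,\cF_0,[S_L]_L\big)=L(\bar h-\alpha)+o(L).
\end{equation}
In particular, $\alpha\le\bar h$.

\subsection{A Coupling Lemma}
A distribution that can be moved steadily to the right without changing is spread out at the next coarser scales.

\begin{lemma}\label{le:drift}
Let $k,d\ge1$, and let $Z$ take finitely many real values. Suppose that two copies $Z',Z''$ of $Z$ can be coupled so that
\begin{equation}\label{eq:drift}
2^{-p-d-1}\le Z''-Z'\le2^{1-p}
\end{equation}
with probability at least $1-2^{-k}/k$. Then $H([Z]_p\,|\,[Z]_{p-k})\ge k-d-4$.
\end{lemma}
\begin{IEEEproof}
Form a stationary Markov chain of $2^k$ points whose consecutive pairs have the law of $(Z',Z'')$. A uniformly chosen point of the chain has the law of $Z$. With probability at least $1-1/k$, all steps satisfy \eqref{eq:drift}. Each dyadic cell of length $2^{-p}$ then holds at most $2^{d+1}$ points, and the chain meets at most three cells of length $2^{k-p}$. Given such a chain, the conditional entropy in question is at least $k-d-3$. Conditioning on the chain cannot increase entropy, so the lemma follows.
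\end{IEEEproof}

\subsection{The Dimension Formula}
\begin{theorem}\label{th:dim}
For the measure $P$ fixed above, $\alpha=\min\{\bar h,1\}$.
\end{theorem}
\begin{IEEEproof}
Suppose that $g=\bar h-\alpha>0$. We must show that $\alpha\ge1$. Let $L\to\infty$ in $\cL$, and put
\[
M=(K+1)L,\qquad U=S_L,\qquad V=S_M-S_L,\qquad Z=2^{-M}[S]_M.
\]
Then $|Z-U-V|\le5\cdot2^{-M}$. We show that the fine digits of $U$ are random, yet nearly independent of both $V$ and $Z$. This forces the law of $Z$ to be nearly invariant under small shifts.

\emph{Step 1: Near independence.} The variable $V$ is determined by $\cE$, $\tau_L$, and $\xi_L\cdots\xi_{M-1}$. Also $\cE$ and $\tau_L$ determine $T^{-L}\cE$. By \eqref{eq:rate},
\begin{equation}\label{eq:indV}
I(\xi^L;V|\cF_0)\le H(\tau_L)+H(\xi^{M-L}|\cE)-H(\xi^{M-L}|\cF_0)=o(L).
\end{equation}
Next, $Z$ leaves $O(1)$ choices for $[U]_L$. So Lemma \ref{le:alpha} gives $H(Z|\cF_0,[U]_L)=(M-L)\alpha+o(L)$. On the other hand, $H(Z|\cF_L)=\E F_{M-L}+O(1)=(M-L)\alpha+o(L)$. Subtracting,
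\begin{equation}\label{eq:indZ}
I(\xi^L;Z|\cF_0,[U]_L)=o(L).
\end{equation}

\emph{Step 2: Scales at which $U$ splits.} Fix an integer $d\ge4K/g$, and let $\cP$ be the set of $p\in\{L,L+d,L+2d,\ldots\}$ with $p<KL$. For $p\in\cP$, put
\[
\cG_p=\cF_0\vee\sigma([U]_p)\subset\cF_L,\qquad U_p=[U]_{p+d}.
\]
By the chain rule, \eqref{eq:gap}, and Lemma \ref{le:comp}(b),
\[
\sum_{p\in\cP}H(U_p|\cG_p)\ge H\big([U]_{KL}\,\big|\,\cF_0,[U]_L\big)=gL-o(L).
\]
For large $L$ we have $|\cP|\le KL/d$, so the mean of $H(U_p|\cG_p)$ over $\cP$ is at least 3. Since $H^{\cG_p}(U_p)\le d$, the mean of $P(H^{\cG_p}(U_p)\ge2)$ is at least $1/d$.

There is $\eta>0$, depending only on $d$, with the following property. Every law on $2^d$ consecutive integers with entropy at least 2 gives mass at least $\eta$ to each of two non-adjacent values. Indeed, otherwise at most two values have mass at least $\eta$, and for small $\eta$ the entropy is at most $1.1+2^d\eta\log(1/\eta)<2$.

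Fix a multiple $k$ of $d$, and then $\delta>0$ with $4\sqrt{\delta/\eta}\le2^{-k}/k$. Let $\Gamma_p\in\cG_p$ be the event
\[
H^{\cG_p}(U_p)\ge2,\qquad I^{\cG_p}(U_p;V)\le\delta,\qquad I^{\cG_p}(U_p;Z)\le\delta.
\]
By the chain rule, \eqref{eq:indV}, and \eqref{eq:indZ},
\[
\sum_{p\in\cP}\big(I(U_p;V|\cG_p)+I(U_p;Z|\cG_p)\big)=o(L).
\]
So Markov's inequality gives
\begin{equation}\label{eq:many}
\frac1{|\cP|}\sum_{p\in\cP}P(\Gamma_p)\ge\frac1d-o(1).
\end{equation}

\emph{Step 3: Coupling.} Work under the conditional law given $\cG_p$, at a point of $\Gamma_p$. Take non-adjacent values $v'<v''$ of $U_p$, each of probability at least $\eta$. By Pinsker's inequality, conditioning on either value changes the law of $V$, and that of $Z$, by at most $\sqrt{\delta/\eta}$ in total variation.

Draw $(U',V',Z')$ given $U_p=v'$, and $(U'',V'',Z'')$ given $U_p=v''$. They can be coupled so that $V'=V''$ with probability at least $1-2\sqrt{\delta/\eta}$. We always have $2^{-p-d}<U''-U'<2^{-p}$. When $V'=V''$, the difference $Z''-Z'$ is within $10\cdot2^{-M}$ of $U''-U'$. Since $M-p>L$, it satisfies \eqref{eq:drift} for large $L$.

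At a further cost of $2\sqrt{\delta/\eta}$ in probability, we replace $Z'$ and $Z''$ by variables that have exactly the law of $Z$. Lemma \ref{le:drift} now applies. As $[Z]_j=[S]_j$ for $j\le M$,
\begin{equation}\label{eq:full}
H^{\cG_p}\big([S]_p\,\big|\,[S]_{p-k}\big)\ge k-d-4\qquad\text{on }\Gamma_p.
\end{equation}

\emph{Step 4: Counting entropy.} All but $k/d$ of the scales $p\in\cP$ satisfy $p-k\ge L$, and hence $\cG_p\subset\cF_{p-k}$. For these, use \eqref{eq:full} on $\Gamma_p$ and \eqref{eq:window} on its complement:
\begin{align*}
\E F_p-\E F_{p-k}&\ge H\big([S]_p\,\big|\,[S]_{p-k},\cG_p\big)\\
&\ge kP(\Gamma_p)+\E\big[\mathbf{1}_{\Gamma_p^c}\,F_k\circ T^{p-k}\big]-d-O(1)\\
&\ge k\alpha+k(1-\alpha)P(\Gamma_p)-k\rho_k-d-O(1).
\end{align*}
Here $O(1)$ is an absolute constant. The sum of the left sides telescopes into $k/d$ differences, each equal to $(K-1)L\alpha+o(L)$. The number of terms is asymptotic to $(K-1)L/d$, so their mean tends to $k\alpha$. With \eqref{eq:many}, letting $L\to\infty$ gives
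\[
\frac{1-\alpha}{d}\le\rho_k+\frac{d+O(1)}{k}.
\]
Finally let $k\to\infty$ through multiples of $d$. By Lemma \ref{le:alpha}, $\alpha\ge1$.
\end{IEEEproof}

\section{Performance Limit}\label{sec:proof}
\subsection{Proof of Theorem \ref{th:main}}
For almost every component $P$, combine \eqref{eq:gap}, Theorem \ref{th:dim}, and Lemma \ref{le:comp}(a):
\[
\lim_{L\to\infty}\frac1LH_P\big(\xi^L\,\big|\,\cF_0,[S_L]_L\big)=\max\{\bar h-1,0\}\le\max\{h/R-C,0\}.
\]
These normalized entropies are uniformly bounded. Lemma \ref{le:local} and dominated convergence give $e\le\max\{h-RC,0\}$. Together with \eqref{eq:lower}, this proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:err}}
(a) Since $e_n\to0$, we can choose integers $k_n\to\infty$ with $k_n=o(n)$ and $ne_n=o(k_n)$. At most $2^{k_n}$ words have posterior probability at least $2^{-k_n}$. By Markov's inequality, $X^n$ is among them with probability tending to 1. A random universal hash of $2k_n$ bits \cite{CW} distinguishes $X^n$ from the others with probability at least $1-2^{-k_n}$. Some fixed hash function does at least as well as the average.

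(b) We argue as in the area theorem \cite{MMRU}. Erase each $Y_i$ independently with probability $\varepsilon$. The new pair is stationary and ergodic, and its conditional entropy rate is at most $h+O(\varepsilon)$. Fix $\varepsilon>0$ so that this is below $RC$. By Theorem \ref{th:main}, the conditional entropy of $X^n$ is still $o(n)$, so the erased symbols carry $o(n)$ further information about $X^n$.

Expand this information by the chain rule. The term of an erased position $i$ is a conditional entropy of $Y_i$ minus $H(Y_i|X_i)$. It can only decrease if we condition on all of $\Theta_n^{(i)}$, the observation $\Theta_n$ with $Y_i$ removed. Hence
\[
\varepsilon\sum_{i<n}I\big(X_i;Y_i\,\big|\,\Theta_n^{(i)}\big)=o(n).
\]
Each summand is the expected mutual information of the correlation channel when its input law is the posterior of $X_i$ given $\Theta_n^{(i)}$. Mutual information is continuous in the input law and, since the rows are distinct, vanishes only at point masses. So, on average over $i$, these posteriors approach point masses, and the symbol error rate tends to 0. \hfill$\blacksquare$

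\section{Conclusion}\label{sec:end}
For stationary ergodic sources, a separated arithmetic code has the least equivocation that its rate allows. With a non-resonant encoder, this remains true under puncturing and additive ergodic noise. The reason lies in the conditional codeword distribution: as long as the decoder keeps a positive rate of ambiguity, this distribution has full dimension.

Several questions are not settled here. Firstly, can separation be weakened to $\Delta_k>0$ for unequal intervals and all ergodic sources? Secondly, the proof gives no rate of convergence, and it does not show that the block error probability vanishes without check bits. Thirdly, the results concern optimal decoding, and we do not know how many paths the $M$-algorithm must keep to match it. Finally, the case in which both sources are punctured or overlapped at once calls for a two-dimensional version of Theorem \ref{th:dim}.

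\end{document}
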